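\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\xx{\mathbf{x}}
\def\ww{\mathbf{w}}
\def\vv{\mathbf{v}}
\def\ee{\mathbf{e}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}

\title{T-PRIL: Optimal Margins for Perceptron Ranking\\ Using Interval Labels and Exact Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how far the mistake bound of PRIL can be improved by changing the way ranking examples are turned into Perceptron constraints. For $K$ ranks and geometric margin $\gamma$, the bound of PRIL is $O(K^2/\gamma^2)$, and known variants reach $O(K/\gamma^2)$. We allow every reduction to linear constraints, with an arbitrary joint kernel on instances and ranks. For small $\gamma$ and high dimension, we show that the best Perceptron bound is
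$\Theta\big(\gamma^{-2}\log^2K/(\log\log K)^4\big)$ for interval labels and
$\Theta\big(\gamma^{-2}\log^{5/3}K\big)$ for exact labels.
One parameter-free algorithm, T-PRIL, attains both. The best linear coding of the thresholds gives $\Theta(\gamma^{-2}\log^2K)$. Thus, interval labels cost a Perceptron more than exact labels, and a nonlinear kernel enlarges the margin even though the data are ranked by a linear function.
\end{abstract}

\section{Introduction}
In ranking, or ordinal classification, each instance has to be placed on an ordered scale of $K$ ranks. The scale may be short, as with star ratings, or long, as with ages and prices. On a long scale, it matters how the cost of learning grows with $K$.

The usual model compares a linear score with $K-1$ ordered thresholds. Its geometric margin $\gamma$ is the distance from the examples to the resulting parallel hyperplanes \citep{SL}. \citet{CS} learn this model online with PRank, which runs a Perceptron on the weights and thresholds together. \citet{LL} describe a general reduction to binary classification, in which a coding matrix represents the thresholds. \citet{JNT} place ordinal regression in a general family of Perceptron algorithms. \citet{MR} view PRank as a structured Perceptron and give each threshold its own direction.

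Often an annotator supplies only an interval of ranks. \citet{PRIL} extends PRank to this case with PRIL, gives a kernel version, and bounds the cumulative distance from the predictions to the intervals, and hence the number of mistakes. \citet{MC} give passive-aggressive versions. All these mistake bounds include the thresholds in the norm of the classifier. In terms of the geometric margin, the bounds for PRank and PRIL are $O(K^2/\gamma^2)$, and that of \citet{MR} is $O(K/\gamma^2)$. The cumulative distance cannot be sublinear in $K$, since the first trial alone can cost $(K-1)/2$. The number of mistakes can be.

In this paper, we find the best mistake bound that the Perceptron argument can give, over all ways of turning examples into linear constraints. Let $L=\lceil\log_2K\rceil$. For $\gamma\le L^{-4}$ and dimension $d\ge2\gamma^{-2}\ln(8L/\gamma)$, the answers up to absolute constants are as follows.
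\begin{center}
\begin{tabular}{lll}
\toprule
Reductions allowed & Labels & Best bound\\
\midrule
coding matrices & exact or interval & $L^2/\gamma^2$\\
all & interval & $L^2/(\gamma^2\ln^4L)$\\
all & exact & $L^{5/3}/\gamma^2$\\
\bottomrule
\end{tabular}
\end{center}
The condition on $\gamma$ is mild, because all $K$ ranks can occur as exact labels only if $\gamma\le1/(K-1)$. The bound of PRIL decreases as the intervals widen. In contrast, our lower bound for intervals holds even if every interval covers a quarter of the scale. The lower bounds concern margins, and they also bound the actual number of updates of the margin Perceptron. We do not claim them for arbitrary online learners.

Limits on the margin of all embeddings were studied by \citet{BES}. The closest earlier result is due to \citet{FSSS}: thresholds on $n$ points have optimal margin $(\pi/2+o(1))/\ln n$. The first row of the table follows easily from that phenomenon and from the familiar binary tree code for prefix sums \citep{DNPR}. Such trees were combined with the Perceptron by \citet{HLP}. The last two rows are our main results. They show that the costs of the direction and of the thresholds do not simply multiply. We borrow from \citet{DLS} the idea of averaging an arbitrary kernel to obtain univariate polynomials. The kernel $1/(2-\xx.\xx')$ comes from \citet{SSS}. Chebyshev polynomials were used to transform margins by \citet{KS} and \citet{Bey}.

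Section~\ref{sec:setup} defines reductions and their margins. Section~\ref{sec:alg} presents T-PRIL and its mistake bounds. Section~\ref{sec:lower} proves the matching lower bounds, and Section~\ref{sec:concl} concludes.

\section{Ordinal Classification using Linear Constraints}
\label{sec:setup}
Instances lie in the unit ball of $\R^d$ and ranks lie in $\{1,\ldots,K\}$, where $K\ge16$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

A label is an interval $I=[y_l,y_r]$ of ranks. It is \emph{exact} if $y_l=y_r$. \emph{Cut} $i$ separates rank $i$ from rank $i+1$. The label decides the cuts in $\bar I=\{1,\ldots,y_l-1\}\cup\{y_r,\ldots,K-1\}$. We put $z_i=+1$ for $i<y_l$ and $z_i=-1$ for $i\ge y_r$.

Let $0<\gamma\le1$. A finite set $S$ of examples is \emph{$\gamma$-separable} if there are $\|\ww\|\le1$ and $\theta_1\le\ldots\le\theta_{K-1}$ such that every $(\xx,I)\in S$ satisfies
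\begin{equation}
\label{eq:fit}
z_i(\ww.\xx-\theta_i)\ge\gamma\qquad\forall i\in\bar I.
\end{equation}
We call $\ww.\xx$ the score. Clipping the thresholds to $[-2,2]$ preserves (\ref{eq:fit}), so we assume that they lie there. Then $\|(\ww,\theta)\|^2\le4K$, and Theorem~1 of \citet{PRIL} gives $O(K^2/\gamma^2)$.

Polynomial growth in $K$ is a real feature of PRIL. Let $d=1$, give $x=1/2$ rank $1$, and give $x=1$ rank $K$. Then $\gamma=1/4$. Always present a misclassified point. All thresholds of PRIL keep a common value $b$, which changes by one per mistake, and $w$ stays a multiple of $(K-1)/2$. Both points are correct only when $w/2<b\le w$. This takes more than $(K-1)/4$ mistakes.

PRIL turns an example into the constraints $z_i(\xx,-\ee_i)$, $i\in\bar I$. We now allow any other choice.

\begin{definition}
A \emph{reduction} assigns to each instance $\xx$ and each allowed label $I$ a finite set $G(\xx,I)$ in the unit ball of a real Hilbert space $\mathcal H$. A vector $\vv$ \emph{accepts} $(\xx,I)$ if $\vv.g>0$ for all $g\in G(\xx,I)$. We require only that no $\vv$ accepts two disjoint labels for the same $\xx$.
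\end{definition}

This requirement says exactly that a Perceptron can be run from every state. If it holds, the accepted labels are pairwise intersecting intervals, so they share a rank. If we predict that rank, every mistake reveals a constraint $g$ with $\vv.g\le0$, and we add $g$ to $\vv$. If it fails, then every prediction is a mistake for some label with no violated constraint. Coding matrices, joint kernels, multi-class and structured Perceptrons, one-versus-one schemes and decision trees all give reductions.

The \emph{margin} of a reduction on $S$ is
\[
\rho(S)=\max_{\|\vv\|\le1}\ \min_{(\xx,I)\in S}\ \min_{g\in G(\xx,I)}\vv.g .
\]
After $M$ updates from $\vv=0$ we have $M\rho(S)\le\|\vv\|\le\sqrt M$. Thus, there are at most $\rho(S)^{-2}$ mistakes \citep{Nov}. We study
\[
M_{\rm int}=\inf_G\ \sup_{S\ \gamma\text{-separable}}\rho(S)^{-2},
\]
and the quantity $M_{\rm ex}$ defined in the same way with exact labels only.

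These quantities govern two related settings. First, some analyses, including that of PRIL, give an update $g$ a weight $m\ge1$. They use $\|g\|^2\le mA$ and $\vv^*.g\ge m\gamma'$ for a unit vector $\vv^*$, and obtain the bound $A/\gamma'^2$. The constraints $g/(m\sqrt A)$ then have margin at least $\gamma'/\sqrt A$, so our lower bounds apply to such analyses too.

Second, consider the margin Perceptron, which cycles through $S$ and updates whenever $\vv.g<1$. After $M$ updates, $\|\vv\|^2\le3M$. When it stops, $\rho(S)\ge1/\|\vv\|$. Its actual number of updates therefore lies between $\rho(S)^{-2}/3$ and $3\rho(S)^{-2}$.

\section{Tree Perceptron Ranking}
\label{sec:alg}
In this section we take $K=2^L$. This loses nothing, since we can add unused ranks whose thresholds equal $2$. Arrange the cuts as a complete binary search tree with $L$ levels, and attach the ranks as its leaves. Let $\pi(i)$ be the parent of cut $i$. Let $A(i)$ consist of $i$ and its ancestors. With orthonormal vectors $\ee_i,\ee_i'$, define
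\[
\phi(\xx)=\bigoplus_{k\ge0}2^{-(k+1)/2}\xx^{\otimes k},\qquad
\Phi(\xx,i)=\frac1{\sqrt2}\,\phi(\xx)\otimes\Big(\frac1{\sqrt L}\sum_{j\in A(i)}\ee_j+\ee_i'\Big).
\]
Then $\|\Phi(\xx,i)\|\le1$, and the joint kernel is
\[
\Phi(\xx,i).\Phi(\xx',j)=\frac{|A(i)\cap A(j)|/L+\mathbb I_{\{i=j\}}}{2(2-\xx.\xx')}.
\]
The method is given in Algorithm~\ref{algo}. In kernel form, a trial takes $O(M(d+L))$ operations after $M\geq 1$ mistakes. The algorithm does not need $\gamma$, and it keeps no order among its thresholds.

\begin{algorithm}[h]
\caption{T-PRIL}
\label{algo}
\begin{algorithmic}
\STATE {\bf Initialize} $\vv=0$
\FOR{each trial}
\STATE Get $\xx$ and start at the root
\STATE At cut $i$, go right if $\vv.\Phi(\xx,i)>0$, and go left otherwise
\STATE Predict the rank $\hat y$ reached, and get the label $I$
\IF{$\hat y\notin I$}
\STATE Let $i$ be the last visited cut whose subtree contains a rank of $I$
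\STATE $\vv\leftarrow\vv+z_i\Phi(\xx,i)$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
\begin{lemma}{\bf Correctness: }
The sets
\[
G_{\rm int}(\xx,I)=\{z_i\Phi(\xx,i):i\in\bar I\},\qquad
G_{\rm ex}(\xx,\{y\})=\{z_i\Phi(\xx,i):i\text{ is an ancestor of }y\}
\]
define reductions. Every update of T-PRIL adds a constraint $g\in G_{\rm int}(\xx,I)$ with $\vv.g\le0$. If $I$ is exact, then $g\in G_{\rm ex}(\xx,I)$.
\end{lemma}
\begin{proof}
Two disjoint labels have opposite constraints at any cut between them. For two exact labels, their lowest common ancestor is such a cut.

Suppose that the walk goes left at the cut $i$ chosen for the update. Then $I$ misses rank $i$ and contains a larger rank. So $z_i=+1$, while $\vv.\Phi(\xx,i)\le0$. The other case is symmetric. If $I=\{y\}$, then $i$ is an ancestor of $y$ by its definition.
\end{proof}

Now we construct comparison vectors. Fix $(\ww,\theta)$ satisfying (\ref{eq:fit}), and put $\theta_0=-2$ and $\theta_K=2$. If the ranks below cut $i$ are $y,\ldots,y'$, its \emph{span} is $[a_i,b_i]=[\theta_{y-1},\theta_{y'}]$. The threshold $\theta_i$ splits this span between the two children. On each level, the spans tile $[-2,2]$.

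Let $1/\eta$ be a positive integer, and let $\Gamma_i=(a_i,b_i]\cap\eta\mathbb Z$. We call cut $i$ \emph{wide} if $\Gamma_i\ne\emptyset$ and \emph{narrow} otherwise. For a wide cut, write the smallest and largest points of $\Gamma_i$ as $\mu_i-r_i$ and $\mu_i+r_i$. Its two \emph{end zones} are the intervals that make up $\{s:r_i\le|s-\mu_i|\le r_i+\eta\}$. We use three facts.
\begin{enumerate}
\item On each level, the sets $\Gamma_i$ partition $4/\eta$ grid points. So a level has at most $4/\eta$ wide cuts, and their $r_i$ sum to at most $2$.
\item The wide cuts with a given set $\Gamma$ form a path, which we call a \emph{chain}. Any two of these sets are nested or disjoint, so there are fewer than $8/\eta$ chains. The parent of the top of a chain, if it exists, is the bottom of another chain.
\item Let $j$ be narrow and let $o(j)$ be its nearest wide ancestor. Then the span of $j$ lies in one end zone of $o(j)$. Indeed, the span of a narrow child shares an endpoint with that of its wide parent and crosses no grid point.
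\end{enumerate}
For a polynomial $p(s)=\sum_kp_ks^k$, let $\|p\|^2=\sum_k2^{k+1}p_k^2$. A polynomial indexed by the parent of the root is understood to be zero.

\begin{lemma}{\bf Comparison Vector: }
\label{lem:comp}
Give each wide cut $i$ two polynomials $Q_i$ and $C_i$. Suppose that $|Q_i|\le\beta_i$ and $|Q_i'|\le8$ on its end zones. Define
\[
f_i=Q_i+C_i\quad(i\text{ wide}),\qquad f_j=Q_{o(j)}-Q_{o(j)}(\theta_j)\quad(j\text{ narrow}).
\]
Then there is a vector $\vv^*$ with $\vv^*.\Phi(\xx,i)=f_i(\ww.\xx)$ for all $\xx$ and $i$, and
\[
\|\vv^*\|^2\lesssim L^2\eta+\sum_{i\text{ wide}}\Big(L\|Q_i-Q_{\pi(i)}\|^2+L\beta_i^2+\|C_i\|^2\Big).
\]
\end{lemma}
\begin{proof}
The vector $u(p)=\bigoplus_k2^{(k+1)/2}p_k\ww^{\otimes k}$ satisfies $u(p).\phi(\xx)=p(\ww.\xx)$ and $\|u(p)\|\le\|p\|$. For wide cuts put $P_i=Q_i$. For narrow cuts put $P_j=f_j$ and $C_j=0$. Let
\[
\vv^*=\sqrt2\sum_i\Big(\sqrt L\,u(P_i-P_{\pi(i)})\otimes\ee_i+u(C_i)\otimes\ee_i'\Big).
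\]
The sum over $A(i)$ telescopes, which gives $\vv^*.\Phi(\xx,i)=f_i(\ww.\xx)$. Also,
\[
\|\vv^*\|^2\le2L\sum_i\|P_i-P_{\pi(i)}\|^2+2\sum_i\|C_i\|^2 .
\]
For narrow $j$, the difference $P_j-P_{\pi(j)}$ is a constant. If $\pi(j)$ is wide, its size is at most $\beta_{\pi(j)}$. Otherwise its size is at most $8|\theta_j-\theta_{\pi(j)}|\le8(b_j-a_j)$. Narrow spans have length at most $\eta$, so their squared lengths sum to at most $4\eta$ on each level. This proves the bound.
\end{proof}

The choice $Q_i=s-\mu_i$ has $\beta_i\approx r_i$, and this cost is paid at every cut of a long chain. We reduce it by bending the score, so that $Q_i$ is small in both end zones while its slope there is at least one. With interval labels, $f_j$ must have the correct sign for all scores. Chebyshev polynomials allow this.

\begin{theorem}
\label{thm:upint}
Let $\gamma\le L^{-4}$. For every $\gamma$-separable $S$, the reduction $G_{\rm int}$ satisfies
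\[
\rho(S)^{-2}\lesssim\frac{L^2}{\gamma^2\ln^4L}.
\]
The same bound holds for the number of mistakes of T-PRIL.
\end{theorem}
\begin{proof}
We will choose $\eta\ge\gamma$. Consider a chain with parameters $\mu,r$. If $r<2\eta$, give all its cuts $Q(s)=s-\mu$. Otherwise let $r'=r-\eta$, let $n$ be the largest odd integer with $n^4\le r'/\eta$, and give all its cuts
\[
Q(s)=\frac{r'}{n^2}\,T_n\Big(\frac{s-\mu}{r'}\Big),
\]
where $T_n$ is the Chebyshev polynomial. For every wide cut, let $C_i=s-\theta_i-Q_i$.

We first check that $z_if_i(\ww.\xx)\ge\gamma$ whenever $z_i(\ww.\xx-\theta_i)\ge\gamma$. This is immediate when $f_i=s-\theta_i$. It remains to consider $f_j=Q-Q(\theta_j)$ with $Q$ of Chebyshev type. By symmetry, let $\theta_j$ lie in the right end zone, so that $\theta_j-\gamma\ge\mu+r'$. To the right of $\mu+r'$ we have $Q'\ge1$. To its left we have $Q\le Q(\mu+r')$, because $n$ is odd. Thus, $f_j(s)\ge\gamma$ for $s\ge\theta_j+\gamma$, and $f_j(s)\le-\gamma$ for $s\le\theta_j-\gamma$.

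Next we bound $Q$ on the end zones. For $t\ge1$, the formula $T_n(\cosh u)=\cosh nu$ gives
\begin{equation}
\label{eq:cheb}
T_n(t)\le e^{n\sqrt{2(t-1)}},\qquad T_n'(t)\le n^2T_n(t).
\end{equation}
On the end zones, $1\le|s-\mu|/r'\le1+2n^{-4}$. Hence $|Q'|\le e^2<8$ and $|Q|\le e^2r'/n^2$ there. Since $n\ge\frac13(r'/\eta)^{1/4}$, we can take $\beta_i^2\lesssim\eta(r_i+\eta)$. This also holds when $r<2\eta$. By fact~1, $\sum_i\beta_i^2\lesssim L\eta$.

Finally we bound $\|Q\|$. The absolute values of the coefficients of $T_n$ sum to at most $3^n$, and those of $(s-\mu)/r'$ sum to at most $3/r'$. So $\|Q\|\lesssim(13/r')^n$. The function $r'^{1/4}\ln(13/r')$ is bounded on $(0,2]$. Thus, $\|Q\|^2\le e^{C\eta^{-1/4}}$ on all chains, for an absolute constant $C\ge1$.

The polynomial $Q_i$ changes only at the top of a chain, and there are at most $4L/\eta$ wide cuts. Lemma~\ref{lem:comp} therefore gives
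\[
\|\vv^*\|^2\lesssim L^2\eta+L\eta^{-1}e^{C\eta^{-1/4}}.
\]
Take $1/\eta=\lceil(\ln L/(2C))^4\rceil$. Then $\eta\ge L^{-4}\ge\gamma$ and $e^{C\eta^{-1/4}}\lesssim\sqrt L$. We get $\|\vv^*\|^2\lesssim L^2/\ln^4L$, and $\rho(S)\ge\gamma/\|\vv^*\|$.
\end{proof}

With exact labels, cut $j$ is constrained only by scores in its own span. The polynomial may therefore take the wrong sign elsewhere, and a cubic can vanish in both end zones. This cubic has a large norm, so we switch it on gradually along the chain.

\begin{theorem}
\label{thm:upex}
For every $\gamma$-separable $S$ with exact labels, the reduction $G_{\rm ex}$ satisfies
\[
\rho(S)^{-2}\lesssim L^{5/3}/\gamma^2 .
\]
The same bound holds for the number of mistakes of T-PRIL.
\end{theorem}
\begin{proof}
Consider a chain with parameters $\mu,r$, and write $t=s-\mu$. If $r<\eta$, let $Q_i=t$, so that $\beta_i\le2\eta$. Otherwise let $k_i$ be the number of edges from $i$ to the nearer end of the chain, and put
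\[
\lambda_i=\min(1,r^3k_i),\qquad Q_i=t+\lambda_i\Big(\frac{t^3}{2r^2}-\frac{3t}2\Big).
\]
Then $Q_i'=1+\frac32\lambda_i(t^2/r^2-1)$. This is at least $-\frac12$ everywhere, at most $\frac{11}2$ for $|t|\le r+\eta$, and at least $1$ on the end zones. Also, $Q_i(\mu\pm r)=\pm(1-\lambda_i)r$. So we can take $\beta_i=(1-\lambda_i)r+6\eta$.

For every wide cut, let $C_i=\frac32(s-\theta_i)-Q_i(\theta_i)$. Since $|\theta_i-\mu|\le r+\eta$, we have $\|C_i\|\lesssim1$. Each $f_i$ now vanishes at $\theta_i$ and has slope at least one on the span of $i$. If $i$ is an ancestor of the label of $\xx$, then $\ww.\xx$ lies in this span. Thus, $\vv^*.g\ge\gamma$ for all constraints of $G_{\rm ex}$ on $S$.

Now we bound the norm. A chain with $\eta\le r\le2$ has $O(r^{-3})$ cuts with $\lambda_i<1$. Inside the chain, $Q_i$ changes only along edges that touch these cuts. Each change has norm $O(r^3\cdot r^{-2})=O(r)$. The squared changes therefore sum to $O(1/r)$, and so do the terms $(1-\lambda_i)^2r^2$. At the top of any chain, both $Q_i$ and $Q_{\pi(i)}$ are linear by fact~2, and the change has norm $O(1)$. Summing over the $O(1/\eta)$ chains and the $O(L/\eta)$ wide cuts, we get
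\[
\sum_{i\text{ wide}}\big(\|Q_i-Q_{\pi(i)}\|^2+\beta_i^2\big)\lesssim\eta^{-2}+L\eta .
\]
By Lemma~\ref{lem:comp}, $\|\vv^*\|^2\lesssim L^2\eta+L\eta^{-2}$. Taking $1/\eta=\lceil L^{1/3}\rceil$ gives $\|\vv^*\|^2\lesssim L^{5/3}$.
\end{proof}

\section{Lower Bounds for Every Reduction}
\label{sec:lower}
Now we show that no reduction does better. Throughout this section,
\[
\gamma\le L^{-4},\qquad d\ge2\gamma^{-2}\ln(8L/\gamma).
\]
Fix a reduction, and let $\rho$ be the infimum of $\rho(S)$ over $\gamma$-separable sets. If $\rho<\gamma/L$, all our claims hold. So we assume $\gamma/L\le\rho\le1$.

\begin{lemma}{\bf Separating Vector: }
\label{lem:pair}
For each $\xx$ and disjoint labels $I,I'$, there is a vector $\Psi=\Psi(\xx,I,I')$ with $\|\Psi\|\le1$ and the following properties. If $\vv.g\ge\rho$ on $G(\xx,I')$, then $\vv.\Psi\ge\rho$. If $\vv.g\ge\rho$ on $G(\xx,I)$, then $\vv.\Psi\le-\rho$.
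\end{lemma}
\begin{proof}
The convex hull of $G(\xx,I)\cup G(\xx,I')$ contains $0$. Otherwise its point of least norm would accept both labels. Every single example is $\gamma$-separable, so neither of the two separate hulls contains $0$. Thus, they contain points $p$ and $p'$, respectively, such that $-p$ and $p'$ are positive multiples of each other. Let $\Psi$ be the longer of $-p$ and $p'$.
\end{proof}

Let $U=\{\pm d^{-1/2}\}^d$. Let $\mathcal L$ be the Hilbert space of maps $B:U\to\mathcal H$, with $\langle B,B'\rangle=\E\,B(\xx).B'(\xx)$ for uniform $\xx$. Given ordered thresholds $\theta$, we say that $s\in[-1,1]$ \emph{supports} $I$ if $z_i(s-\theta_i)\ge2\gamma$ for all $i\in\bar I$.

\begin{lemma}{\bf Averaging: }
\label{lem:avg}
For each ordered $\theta$ there are $V_0,\ldots,V_d$ in the unit ball of $\mathcal L$ such that the polynomials
\[
F_B(s)=\sum_k\langle V_k,B\rangle s^k
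\]
have the following property. Let $B=\Psi(\cdot,I,I')$. Then $F_B(s)\ge\rho/2$ if $s$ supports $I'$, and $F_B(s)\le-\rho/2$ if $s$ supports $I$.
\end{lemma}
\begin{proof}
For $\ww\in U$, let $S_\ww$ consist of all allowed examples $(\xx,I)$ with $\xx\in U$ that satisfy (\ref{eq:fit}). Choose $V(\ww)$ of norm at most one with margin at least $\rho$ on $S_\ww$. Let $V_k$ be the degree $k$ part of the Fourier--Walsh expansion of $V$. Then $\|V_k\|\le1$.

Draw $\ww$ uniformly. Obtain $\xx$ by flipping each sign of $\ww$ independently with probability $(1-s)/2$. Distinct Walsh characters of $\ww$ and $\xx$ are uncorrelated, and a character of degree $k$ has correlation $s^k$ with itself. Thus,
\[
\E\,V(\ww).B(\xx)=F_B(s).
\]
By Hoeffding's inequality, $|\ww.\xx-s|\le\gamma$ except with probability $2e^{-d\gamma^2/2}\le\rho/4$. On this event, $(\xx,I')\in S_\ww$ if $s$ supports $I'$, and then $V(\ww).B(\xx)\ge\rho$ by Lemma~\ref{lem:pair}. The inner product is always at least $-1$. Hence $F_B(s)\ge\rho-2\cdot\rho/4$. The case of $I$ is symmetric.
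\end{proof}

The map $B\mapsto F_B$ is linear, and the coefficients of $F_B$ are at most $\|B\|$ in size. So on $[-\frac12,\frac12]$,
\begin{equation}
\label{eq:smooth}
|F_B|\le2\|B\|,\qquad|F_B'|\le4\|B\|,\qquad|F_B''|\le16\|B\|.
\end{equation}
The next lemma is a form of the logarithmic margin bound for thresholds \citep{FSSS}. We include its short proof.

\begin{lemma}{\bf Balanced Cut: }
\label{lem:gt}
Let $B_1,\ldots,B_n$ lie in the unit ball of a Hilbert space, and let $\bar B$ be their mean. For an integer $1\le h\le n/3$, let $Z=\sum_{j=1}^h1/j$. Draw $t$ uniformly from $\{h+1,\ldots,n-h\}$, and put
\[
b^\pm=\frac1Z\sum_{j=1}^h\frac{B_{t\pm j}}j .
\]
Then $\E\|b^+-b^-\|^2\lesssim Z^{-2}$ and $\|\E b^\pm-\bar B\|\le4h/n$.
\end{lemma}
\begin{proof}
Extend $B$ by zero to $\mathbb Z$. As a function of $t$, the vector $Z(b^+-b^-)$ is a convolution of $B$. Its Fourier multiplier has modulus $2|\sum_{j\le h}\sin(j\omega)/j|$. These partial sums of the sawtooth series are bounded uniformly in $h$ and $\omega$ \citep{Zyg}. By Parseval's identity, $\sum_tZ^2\|b^+-b^-\|^2\lesssim n$. Since $t$ takes at least $n/3$ values, the first claim follows.

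For fixed $j$, the index $t\pm j$ is uniform on $n-2h$ of the $n$ indices. Its total variation distance from the uniform law is $2h/n$, which gives the second claim.
\end{proof}

\subsection{Interval Labels}
\begin{theorem}
\label{thm:lowint}
Every reduction for interval labels has $\rho\lesssim\gamma\ln^2L/L$. This remains true if only labels with $y_r-y_l\ge c$ are allowed, for any integer $0\le c\le K/4$. Consequently,
\[
M_{\rm int}=\Theta\Big(\frac{L^2}{\gamma^2\ln^4L}\Big).
\]
\end{theorem}
\begin{proof}
For $c<i<K-c$, let $B_i=\Psi(\cdot,[1,i],[i+1,K])$. Both labels are allowed. Apply Lemma~\ref{lem:gt} to these $n\ge K/2-1$ vectors, with $h=\lfloor n/3\rfloor$. It gives a cut $t$ with $\|b^+-b^-\|\lesssim1/L$.

Set $\theta_i=-\frac14$ for $i\le t$ and $\theta_i=\frac14$ for $i>t$. Let $F^\pm=F_{b^\pm}$ and $r=\frac14-2\gamma$. The vectors $b^-$ and $b^+$ are convex combinations of the $B_i$ with $i<t$ and $i>t$, respectively. So Lemma~\ref{lem:avg} gives
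\begin{equation}
\label{eq:jump}
F^+\le0\le F^-\ \text{ on }[-r,r],\qquad F^+(r+4\gamma)-F^+(r)\ge\rho .
\end{equation}
By (\ref{eq:smooth}), $|F^--F^+|\lesssim1/L$ on $[-r,r]$. Hence $|F^+|\lesssim1/L$ there.

Let $P$ be the truncation of $F^+$ to degree $k=\lceil\log_2L\rceil$. The coefficients of $F^+$ are at most one in size. So $F^+-P$ and its derivative are $O(2^{-k})=O(1/L)$ on $[-\frac13,\frac13]$. In particular, $|P|\lesssim1/L$ on $[-r,r]$.

We use two classical inequalities \citep{Riv}. If $p$ has degree at most $k$ and $|p|\le1$ on $[-r,r]$, then $|p'|\le k^2/r$ on $[-r,r]$, and $|p(s)|\le T_k(s/r)$ for $s\ge r$. The first gives $|P'|\lesssim k^2/L$ on $[-r,r]$. The second, applied to $P'$, extends this bound to $[r,r+4\gamma]$, by (\ref{eq:cheb}) and $k\sqrt\gamma\le1$. Thus, $|(F^+)'|\lesssim k^2/L$ on $[r,r+4\gamma]$. Now (\ref{eq:jump}) gives $\rho\lesssim\gamma k^2/L$. The last claim follows with Theorem~\ref{thm:upint}.
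\end{proof}

\subsubsection*{Coding Matrices}
Suppose that the constraints are $z_iB_i(\xx)$, $i\in\bar I$, where each $B_i$ is affine in $\xx$. This includes every coding matrix. Run the preceding proof with these $B_i$. Exact labels suffice, because each score used is at distance at least $\gamma$ from all thresholds. Now $F^+$ has degree one, so its slope is $O(1/L)$, and $\rho\lesssim\gamma/L$.

The tree code $B_i(\xx)=2^{-1/2}\big(\xx,-L^{-1/2}\sum_{j\in A(i)}\ee_j\big)$ attains this bound. Take
\[
\vv^*=\sqrt2\Big(\ww,\ \sqrt L\sum_i(\theta_i-\theta_{\pi(i)})\ee_i\Big),
\]
with $\theta_{\pi(i)}=0$ at the root. Then $\vv^*.B_i(\xx)=\ww.\xx-\theta_i$. Since $|\theta_i-\theta_{\pi(i)}|\le b_i-a_i$, we have $\|\vv^*\|^2\lesssim L^2$. This proves the first row of the table.

\subsection{Exact Labels}
An exact label tells us the sign of $F_B$ only near one threshold. We therefore use many pairs of clusters of thresholds. The two clusters in a pair have almost the same polynomial, and this polynomial must cross zero upwards at both. That forces a large third derivative, which we detect through the error of the trapezoidal rule.

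\begin{theorem}
\label{thm:lowex}
Every reduction for exact labels has $\rho\lesssim\gamma L^{-5/6}$. Consequently,
\[
M_{\rm ex}=\Theta\big(L^{5/3}/\gamma^2\big).
\]
\end{theorem}
\begin{proof}
For $j\le K/2$, let $B_j=\Psi(\cdot,\{2j-1\},\{2j\})$. With $\theta=(0,2,\ldots,2)$, Lemma~\ref{lem:avg} and (\ref{eq:smooth}) give
\[
\rho\le F_{B_1}(2\gamma)-F_{B_1}(-2\gamma)\le16\gamma .
\]
So we may assume that $K$ exceeds any fixed constant. Put
\[
m=\lceil L^{1/3}\rceil,\quad\delta=\frac1{4m},\quad s_q=q\delta,\quad N=L^2,\quad h=\lfloor K^{1/4}\rfloor,\quad\omega=8N\gamma .
\]
Then $\omega\le8L^{-2}\le\delta/2$.

\medskip\noindent\emph{Step 1: a block with nearly equal means.}
Let $n_0=\lfloor K/(2m^m)\rfloor$, which is at least $\sqrt K$. For $a=0,\ldots,m$, divide $\{1,\ldots,m^mn_0\}$ into $m^a$ equal consecutive blocks. Let $E_a\in[0,1]$ be the average, over these blocks, of the squared norm of the block mean of the $B_j$. Some $a<m$ has $E_{a+1}-E_a\le1/m$. This difference is the average variance of the $m$ sub-block means within a block. So there are consecutive blocks $J_1,\ldots,J_m$ of equal size $n\ge\sqrt K$ whose means $\bar B_q$ and overall mean $\bar B$ satisfy
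\begin{equation}
\label{eq:means}
\frac1m\sum_{q=1}^m\|\bar B_q-\bar B\|^2\le\frac1m .
\end{equation}

\medskip\noindent\emph{Step 2: random thresholds.}
Independently in each $J_q$, draw a centre $t_q$ as in Lemma~\ref{lem:gt}, with associated vectors $b_q^\pm$. For each sign, draw $N$ independent indices $t_q\pm j$, where $j\in\{1,\ldots,h\}$ has probability $1/(jZ)$. Let $c_q^\pm$ be the average of $B$ over these $N$ indices, counted with repetition. Given the centres, $c_q^\pm$ has mean $b_q^\pm$ and variance at most $1/N$.

To each distinct sampled index $j$ we assign a threshold $\theta_{2j-1}$, preserving their order. The indices to the left of $t_q$ receive $s_{q-1}+4\gamma,\ s_{q-1}+12\gamma,\ldots$. Those to its right receive $\ldots,\ s_q-12\gamma,\ s_q-4\gamma$. Since $2\omega\le\delta$, consecutive assigned values differ by at least $8\gamma$. Each remaining threshold is placed midway between its two assigned neighbours. Those before the first or after the last assigned one are placed at $-2$ or $2$.

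For a sampled $j$, the score $\theta_{2j-1}-2\gamma$ supports $\{2j-1\}$, and $\theta_{2j-1}+2\gamma$ supports $\{2j\}$. By Lemma~\ref{lem:avg}, $F_{B_j}$ has a zero between these scores, and also a point with slope at least $\rho/(4\gamma)$. Both points are within $\omega$ of the relevant $s_{q-1}$ or $s_q$. Write $F_q^\pm=F_{c_q^\pm}$. Using (\ref{eq:smooth}) and averaging over the samples, we get
\begin{equation}
\label{eq:local}
\begin{aligned}
|F_q^-(s_{q-1})|,\ |F_q^+(s_q)|&\le4\omega,\\
(F_q^-)'(s_{q-1}),\ (F_q^+)'(s_q)&\ge\frac\rho{4\gamma}-16\omega .
\end{aligned}
\end{equation}

\medskip\noindent\emph{Step 3: a test sum.}
Let $\chi(s)=s^3(\frac14-s)^3$, and define
\[
\Sigma=\sum_{q=1}^m\Big[\frac\delta2(\chi F_q^-)'(s_{q-1})+\frac\delta2(\chi F_q^+)'(s_q)+(\chi F_q^-)(s_{q-1})-(\chi F_q^+)(s_q)\Big].
\]
We have $\chi\ge0$ on $[0,\frac14]$, and $\delta\sum_q\chi(s_q)$ is bounded below by a positive constant. By (\ref{eq:local}), every outcome of Step~2 satisfies
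\begin{equation}
\label{eq:low}
\rho/\gamma\lesssim|\Sigma|+m\omega,\qquad m\omega\lesssim L^{-5/3}.
\end{equation}

To bound $|\Sigma|$ from above, expand it in powers of $s$. With $\psi_k(s)=s^k\chi(s)$, we get $\Sigma=\sum_k\langle V_k,Y_k\rangle$, where
\begin{gather*}
Y_k=\sum_q(\alpha_q^-c_q^-+\alpha_q^+c_q^+),\\
\alpha_q^-=\frac\delta2\psi_k'(s_{q-1})+\psi_k(s_{q-1}),\qquad
\alpha_q^+=\frac\delta2\psi_k'(s_q)-\psi_k(s_q).
\end{gather*}
The $V_k$ depend on the random thresholds, but in every case $|\Sigma|\le\sum_k\|Y_k\|$.

Let $A_k$ be the largest absolute value of $\psi_k$ and its first four derivatives on $[0,\frac14]$. Then $A_k\lesssim(k+1)^44^{-k}$, so $\sum_kA_k\lesssim1$. By (\ref{eq:low}), it is enough to prove
\begin{equation}
\label{eq:goal}
\E\|Y_k\|\lesssim A_kL^{-5/6}.
\end{equation}

\medskip\noindent\emph{Step 4: bounding $Y_k$.}
Clearly $|\alpha_q^\pm|\le2A_k$. The sum $e_q=\alpha_q^-+\alpha_q^+$ is the error of the trapezoidal rule for $\psi_k'$ on $[s_{q-1},s_q]$. Integrating by parts twice,
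\begin{align*}
e_q&=\frac12\int_0^\delta u(\delta-u)\,\psi_k'''(s_{q-1}+u)\,du\\
&=\frac{\delta^2}{12}\big(\psi_k''(s_q)-\psi_k''(s_{q-1})\big)+O(A_k\delta^4).
\end{align*}
In the second line we replaced $\psi_k'''$ by its mean on the interval. Since $\psi_k''(0)=\psi_k''(\frac14)=0$, we get
\begin{equation}
\label{eq:e}
|e_q|\lesssim A_km^{-3},\qquad\Big|\sum_qe_q\Big|\lesssim A_km^{-3}.
\end{equation}
Now write
\[
Y_k=\sum_{q,\pm}\alpha_q^\pm(c_q^\pm-b_q^\pm)+\sum_q\alpha_q^+(b_q^+-b_q^-)+\sum_qe_q(b_q^--\bar B_q)+\sum_qe_q\bar B_q .
\]
Independent random vectors $X_q$ satisfy
\[
\E\Big\|\sum_qX_q\Big\|\le\sum_q\|\E X_q\|+\Big(\sum_q\E\|X_q\|^2\Big)^{1/2}.
\]
Also, $1/Z\lesssim1/L$ and $mh/n\le mK^{-1/4}\le1/L$. We bound the expected norms of the four sums in turn.
\begin{enumerate}
\item Given the centres, the terms of the first sum are independent and have mean zero. Its expected norm is $O(A_k\sqrt{m/N})=O(A_k\sqrt m/L)$.
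\item By Lemma~\ref{lem:gt}, the second sum contributes $O(A_k(mh/n+\sqrt m/Z))=O(A_k\sqrt m/L)$.
\item By Lemma~\ref{lem:gt} and (\ref{eq:e}), the third sum contributes $O(A_km^{-3}(mh/n+\sqrt m))=O(A_km^{-5/2})$.
\item The fourth sum equals $\sum_qe_q(\bar B_q-\bar B)+(\sum_qe_q)\bar B$. By (\ref{eq:means}), $\sum_q\|\bar B_q-\bar B\|\le\sqrt m$. So by (\ref{eq:e}), its norm is $O(A_km^{-5/2})$.
\end{enumerate}
Both $\sqrt m/L$ and $m^{-5/2}$ are $O(L^{-5/6})$. This proves (\ref{eq:goal}), and hence $\rho\lesssim\gamma L^{-5/6}$. The last claim follows with Theorem~\ref{thm:upex}.
\end{proof}

\section{Conclusions}
\label{sec:concl}
We found the best mistake bound that a reduction to the Perceptron can give for ranking. The polynomial dependence of PRIL on $K$ can be lowered to $\log^2K/(\log\log K)^4$ for interval labels and to $\log^{5/3}K$ for exact labels. No reduction and no kernel can lower it further, and T-PRIL attains both rates. Most of the gain already comes from the linear tree code. The further gain from the kernel is asymptotic, and we have not optimized the constants. The optimal rates remain open for $\gamma>L^{-4}$, for low dimension, and for intervals of bounded width.

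\end{document}
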